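# ABOUT THE EXACT SMOOTHNESS OF THE CONTINUOUS INFIMAL CONVOLUTION OF A SMOOTH FAMILY OF CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract :** Hiriart-Urruty's formula for the subdifferential of a continuous infimal convolution $F$ shows that $F$ is differentiable when the convex functions $f(.,\omega)$ are. We determine how far this can be improved. The integrand is jointly $C^\infty$ or jointly real analytic, and it is convex and superlinear in $x\in\mathbb R^n$. The outcome $\omega$ has a positive density, of the same class, on a compact manifold without boundary of dimension $d\ge1$. For $n=d=1$, the fifth power of $F''$ is locally Lipschitz. Thus $F$ is of class $C^{2,1/5}$, and an analytic example shows that $1/5$ cannot be increased. For every other pair $(n,d)$, $C^\infty$ data give a locally Lipschitz gradient which may fail to be differentiable. Analytic data always give a second derivative at every point. It has a logarithmic modulus of continuity when $n=1$, which is optimal for $d\ge2$, and it may be discontinuous when $n\ge2$. As an application, the expectation of a smooth loop of smooth plane convex bodies has a boundary of class $C^{2,1/5}$, and in general no better.

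## I - Notations and terminology

The framework is that of Hiriart-Urruty ([9]). The letter $E$ denotes the expectation for the probability $P$, and $f^*(.,\omega)$ is the conjugate of $f(.,\omega)$. Gradients and Hessians of $f$ are taken in $x$. "Twice differentiable" means that the gradient is differentiable. The letters $c$ and $M$ denote positive constants which may change from line to line, and $A\asymp B$ means $cB\le A\le MB$. The circle $\mathbb T=\mathbb R/2\pi\mathbb Z$ and the sphere $S^2$ carry their uniform probabilities.

**I.1. Definition :** The *continuous infimal convolution* of an integrand $f$ is
$$F(x)=\inf\{E\,f(X(\omega),\omega)\ /\ X \text{ integrable},\ E(X)=x\}.$$

**I.2. Definition :** By a *smooth family of type $(n,d)$* we mean the following data :

- a compact $C^\infty$ manifold $\Omega$ without boundary, of dimension $d\ge1$ ;
- a probability $P$ on $\Omega$ with a positive $C^\infty$ density ;
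- a $C^\infty$ function $f$ on $\mathbb R^n\times\Omega$, convex in $x$, such that $f(x,\omega)/|x|\to+\infty$ as $|x|\to\infty$, uniformly in $\omega$.

The family is *analytic* if $\Omega$, the density and $f$ are real analytic.

**I.3. Fundamental properties.** For a smooth family, $f^*$ is finite and continuous, and $F\le Ef$ is finite. By Valadier's theorem ([16], quoted in [9], II.3.1), $F$ is convex, the infimum in I.1 is attained, and
$$F^*=E(f^*).\tag{1}$$
Let $X$ attain the infimum at $x$. By Theorem III.3.1 of [9], $\partial F(x)$ is the set of the $p$ which belong a.s. to $\partial f(X(\omega),\omega)$. Hence $F$ is of class $C^1$ and
$$\nabla f(X(\omega),\omega)=\nabla F(x)\quad\text{a.s.}\tag{2}$$

**Remarks :**

I.3.1. The mapping $\nabla f:\mathbb R^n\times\Omega\to\mathbb R^n$ is proper. By (2), $X$ is therefore uniformly bounded when $x$ stays in a bounded set. Testing the infimum at $x+h$ with $X+h$ gives
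$$0\le F(x+h)-F(x)-\langle\nabla F(x),h\rangle\le M|h|^2\qquad(|h|\le1).$$
So $\nabla F$ is locally Lipschitz. Neither this nor I.3 uses the density of $P$.

I.3.2. An example of type $(n,d)$ gives one of every larger type. It suffices to add $\frac12|x'|^2$ in new variables $x'$ and to multiply $\Omega$ by a torus.

The calculus of [9] for $F$ stops at the first derivative. The following theorem says exactly how much lies beyond it.

**I.4. Theorem :** *For a smooth or analytic family of type $(n,d)$, the function $F$ has locally the regularity shown below. For each type, some family has the limitation shown in italics.*

| Type | Smooth family | Analytic family |
|---|---|---|
| $n=d=1$ | $F''$ is Hölder with exponent $1/5$. *No larger exponent holds.* | $F''$ is Hölder with exponent $1/5$. *No larger exponent holds.* |
| $n=1$, $d\ge2$ | $F'$ is Lipschitz. *$F''$ fails to exist at a point.* | $F''$ has modulus of continuity $O(1/\log(1/\delta))$. *The $O$ cannot be replaced by $o$.* |
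| $n\ge2$, $d\ge1$ | $\nabla F$ is Lipschitz. *$\nabla^2F$ fails to exist at a point.* | $\nabla F$ is Lipschitz and differentiable everywhere. *$\nabla^2F$ is discontinuous.* |

The first row is proved in Section II. The rest of the analytic column is proved in Section III, and the rest of the smooth column follows from I.3.1 and Section IV.

**I.5. Remarks :**

a) The closest earlier results concern two summands. They are usually stated for sums of convex bodies in $\mathbb R^{n+1}$ ; see [2] for an account.

- For $n=1$, Kiselman ([11]) proved that analytic data give the class $C^{20/3}=C^{6,2/3}$, and no more.
- For $n=1$, $C^\infty$ data give $C^4$ but not always $C^5$ ([11], Boman [3]).
- Boman ([4]) found analytic data with $n=3$ whose sum is not $C^2$.
- The class $C^{1,1}$ passes to sums (Krantz and Parks [12]), and I.3.1 is the continuous form of this fact.

We know of no earlier determination of the smoothness for a continuum of summands.

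b) With one continuous parameter, the two orders $4$ and $20/3$ both drop to $11/5$. The difference between smooth and analytic data disappears, and it returns with two parameters.

## II - One variable and one parameter

Let $n=d=1$. Then $\Omega$ is a finite union of circles, on which we choose the coordinate $t$ so that $dP=dt$. Put $g=\partial f/\partial x$. The derivative of $f^*(.,t)$ is the generalized inverse of $g(.,t)$. By (1), the measure $(F^*)''$ is therefore the image of $dx\,dt$ under $g$.

In view of Section V, we study such images under a slightly wider assumption :

**(G)** $U$ is an open subset of $\mathbb R\times\Omega$ whose sections at fixed $t$ are intervals. The function $g:U\to\mathbb R$ is $C^\infty$ and proper, and each $g(.,t)$ is nondecreasing and onto.

Let $\mu$ be the image of $dx\,dt$ under $g$, and let $Z$ be the set of critical values of $g$. This set is closed, and it is null by Sard's theorem. Outside $Z$, the coarea formula gives $\mu$ the smooth positive density
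$$\rho(p)=\int_{\{g=p\}}\frac{ds}{\sqrt{g_x^2+g_t^2}},$$
where $s$ is arc length. We set $\sigma=1/\rho$ outside $Z$ and $\sigma=0$ on $Z$.

**II.1. Proposition :** *Under (G), the function $\sigma^6$ is locally Lipschitz on $\mathbb R$.*

**Proof :** Fix a compact interval $J$. All estimates are made on the compact set $g^{-1}(J)$. Put
$$a=g_x\ge0,\qquad b=g_t,\qquad W=a^3+b^4,\qquad r=W^{1/6}.$$
The function $r$ is bounded, and it vanishes exactly at the critical points of $g$. Moreover $a\le r^2$ and $|b|\le r^{3/2}$.

A nonnegative $C^2$ function $a$ satisfies $|a_x|+|a_t|\le M\sqrt a$ on compact subsets of its open domain (Glaeser's inequality, [8]). Since $b_x=a_t$, we get
$$|a_x|+|a_t|+|b_x|\le Mr,\qquad |b_t|\le M,\qquad |W_x|\le Mr^5,\qquad |W_t|\le Mr^{9/2}.\tag{3}$$

a) *Lower bound for $\rho$.* Let $p\in J\setminus Z$ and $g(z)=p$. We claim that
$$\rho(p)\ge c\,r(z)^{-1/2}.\tag{4}$$
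Consider the flow $\dot x=-b$, $\dot t=a$. It preserves $g$, and the level $\{g=p\}$ is compact and contains no rest point. So the orbit of $z$ is periodic, and its period $T$ is at most $\rho(p)$. By (3),
$$|\dot W|=|aW_t-bW_x|\le Mr^{13/2}.$$
Hence the time derivative of $r^{-1/2}=W^{-1/12}$ is bounded by a constant $M_1$.

If $M_1T\ge\frac12r(z)^{-1/2}$, then (4) holds. Otherwise $r\le4r(z)$ along the whole orbit. The coordinate $t$ is nondecreasing on the orbit. It is not constant, for then $a=0$ and $b\ne0$ on the orbit, and $x$ would be strictly monotone. So $t$ makes at least one full turn. If $\ell$ is the length of the shortest circle of $\Omega$, this gives $\ell\le16\,r(z)^2\,T$. Since $r$ is bounded, (4) follows again.

b) *Upper bound for $\rho'$.* Outside the critical points, consider the vector field
$$V=\frac{(a^2,\ b^3)}{W}.$$
The derivative of $g$ along $V$ is $1$. For a test function $\varphi$ supported outside $Z$, it follows that
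$$\iint\varphi'(g)\,dx\,dt=-\iint\varphi(g)\operatorname{div}V\,dx\,dt .$$
Consequently
$$\rho'(p)=\int_{\{g=p\}}\operatorname{div}V\ \frac{ds}{\sqrt{g_x^2+g_t^2}}.$$
By (3),
$$|\operatorname{div}V|=\Big|\frac{2aa_x+3b^2b_t}{W}-\frac{a^2W_x+b^3W_t}{W^2}\Big|\le Mr^{-3}.$$
By (4), this is at most $M\rho(p)^6$ on $\{g=p\}$. Thus $|\rho'|\le M\rho^7$, which means that $(\sigma^6)'$ is bounded on $J\setminus Z$.

c) *Behaviour at a critical value.* Let $(x_0,t_0)$ be a critical point whose value $p_0$ is interior to $J$. On the interval $I=\{x\ /\ g(x,t_0)=p_0\}$ we have $a(.,t_0)=0$. Glaeser's inequality gives $b_x=a_t=0$ there, so that $b(.,t_0)=b(x_0,t_0)=0$. Hence $r=0$ on $I\times\{t_0\}$.

Let $p_j\to p_0$ with $p_j\notin Z$, and choose $x_j$ with $g(x_j,t_0)=p_j$. By properness, the $x_j$ approach $I$, so $r(x_j,t_0)\to0$. By (4), $\sigma(p_j)\to0$.

Thus $\sigma^6$ is continuous, vanishes on the closed set $Z$, and has a locally bounded derivative outside $Z$. Such a function is locally Lipschitz. Q.E.D.

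**II.2. Theorem :** *Assume (G), and let $F$ be a proper l.s.c. convex function such that $F^*$ is finite and $(F^*)''=\mu$. On the interior of its domain, $F$ is of class $C^2$ and $(F'')^5$ is locally Lipschitz. In particular $F''$ is locally Hölder with exponent $1/5$. This applies to every smooth family of type $(1,1)$.*

**Proof :** The derivative $g_x$ is bounded on compact sets, so $\mu(]p,p'[)\ge c(p'-p)$ for $p<p'$ in a bounded interval. Hence $F'$, the inverse of $\partial F^*$, is single-valued and locally Lipschitz on the interior of the domain.

On the open set $O=\{x\ /\ F'(x)\notin Z\}$, the inverse function theorem gives $F''=\sigma\circ F'$. The complement of $O$ is sent by $F'$ into a null set, so $F''=0=\sigma\circ F'$ almost everywhere on it. Since $\sigma\circ F'$ is continuous, $F$ is of class $C^2$ and $F''=\sigma\circ F'$ everywhere.

The continuous function $(F'')^5$ vanishes outside $O$. On $O$, its derivative is
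$$(5\sigma^5\sigma')\circ F'=\tfrac56\,(\sigma^6)'\circ F',$$
which is locally bounded by II.1. So $(F'')^5$ is locally Lipschitz. Finally, $|u-v|^5\le|u^5-v^5|$ for $u,v\ge0$. Q.E.D.

**II.3. Example :** On $\mathbb R\times\mathbb T$, take
$$f(x,t)=\tfrac14x^4+x\sin^2t .$$
By (1), the inverse of $F'$ is $\xi(p)=E\,(p-\sin^2t)^{1/3}$. As $s\downarrow0$,
$$\xi'(-s)=\tfrac13E\,(s+\sin^2t)^{-2/3}\asymp s^{-1/6},\qquad \xi(0)-\xi(-s)\asymp s^{5/6}.$$
With $x_0=\xi(0)$, we obtain
$$F''(x)\asymp(x_0-x)^{1/5}\qquad\text{as }x\uparrow x_0 .$$
So the exponent $1/5$ cannot be increased, even for an analytic family.

**II.4. Remarks :**

a) The number $5/6=1/2+1/3$ is the classical exponent of the cusp $x^3+t^2$ ([1]). Convexity forbids nondegenerate critical points of $g$, so the cusp is the mildest singularity left. The proof of II.1 needs no classification of critical points.

b) The absence of a boundary matters. Take $t$ uniform on $[0,1]$ and $f=x^{m+1}/(m+1)+tx$, with $m\ge3$ odd. Then $\xi'(p)=p^{1/m}+(1-p)^{1/m}$, and the Hölder exponent of $F''$ at $\xi(0)$ is only $1/m$.

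## III - Analytic families

Theorem III.4.3 of [9] expresses the directional derivative of $F$ through the continuous infimal convolution of the directional derivatives. For analytic families, we prove the corresponding statement at the second order.

An analytic superlinear convex function is affine on no segment, so it is strictly convex. Let $X(p,\omega)$ be the unique solution of $\nabla f(x,\omega)=p$. It is continuous in $(p,\omega)$, by properness. By (2), the continuous mapping $\xi(p)=E\,X(p,.)$ is the inverse of $\nabla F$.

The next estimate is of the kind used for convex hypersurfaces of finite type ([5]).

**III.1. Lemma :** *Let $f$ be an analytic family and let $K$ be a compact subset of $\mathbb R^n\times\Omega$. There are $c,\delta>0$ such that, for $(x,\omega)\in K$ and $|h|\le\delta$,*
$$f(x+h,\omega)-f(x,\omega)-\langle\nabla f(x,\omega),h\rangle\ \ge\ \tfrac c2\,\langle\nabla^2f(x,\omega)h,h\rangle .$$

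**Proof :** For $|u|=1$, put $\varphi(s)=\langle\nabla^2f(x+su,\omega)u,u\rangle\ge0$. This function is analytic and not identically zero. By compactness, there are $N$ and $\eta>0$, independent of $(x,\omega,u)$, such that
$$S(s):=\sum_{j\le N}|\varphi^{(j)}(0)|\,s^j\ \ge\ \eta s^N\qquad(0\le s\le1).$$
For $h=su$, the left-hand side of the inequality is $s^2\int_0^1(1-y)\,|\varphi(sy)|\,dy$.

Replace $\varphi$ by its Taylor polynomial of degree $N$. All norms on polynomials of degree at most $N$ in $y$ are equivalent, so the integral is at least $c_NS(s)-Ms^{N+1}$. For $s$ uniformly small, this is at least $\frac12c_NS(s)\ge\frac12c_N\varphi(0)$. Q.E.D.

**III.2. Theorem :** *Let $f$ be an analytic family of any type ; here $P$ may be replaced by any Borel probability on $\Omega$. Then $F$ is twice differentiable at every point. For $x=\xi(p)$, put $H(\omega)=\nabla^2f(X(p,\omega),\omega)$ and $q_\omega(h)=\frac12\langle H(\omega)h,h\rangle$. Then*
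$$\nabla^2F(x)=\lim_{\varepsilon\downarrow0}\big(E\,(H+\varepsilon I)^{-1}\big)^{-1}.$$
*Equivalently, the form $h\mapsto\frac12\langle\nabla^2F(x)h,h\rangle$ is the conjugate of*
$$R_p(w)=E\,q_\omega^*(w)\in[0,+\infty].$$

**Proof :** The matrices $A_\varepsilon=(E(H+\varepsilon I)^{-1})^{-1}$ decrease to a positive semidefinite matrix $A$ as $\varepsilon\downarrow0$. Put $Q(h)=\frac12\langle Ah,h\rangle$. By monotone convergence,
$$Q^*(w)=\sup_\varepsilon\tfrac12E\langle(H+\varepsilon I)^{-1}w,w\rangle=R_p(w),$$
and so $Q=R_p^*$. Write $X=X(p,\omega)$ and, for $s>0$,
$$B_\omega(h)=f(X+h,\omega)-f(X,\omega)-\langle p,h\rangle,\qquad D_s(h)=\frac{F(x+sh)-F(x)-s\langle p,h\rangle}{s^2}.$$
We show that $D_s\to Q$ pointwise as $s\downarrow0$.

a) *Upper estimate.* The variable $Y=(H+\varepsilon I)^{-1}A_\varepsilon h$ is bounded and has expectation $h$. Testing the infimum with $X+sY$ gives
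$$\limsup_{s\downarrow0}D_s(h)\le E\,q_\omega(Y)\le\tfrac12\langle A_\varepsilon h,h\rangle .$$
Hence $\limsup D_s(h)\le Q(h)$.

b) *Lower estimate.* Fix $w$ with $R_p(w)<+\infty$. The difference $k_s=X(p+sw,\omega)-X(p,\omega)$ tends to $0$ uniformly in $\omega$. Put
$$\Delta_s(\omega)=\frac{f^*(p+sw,\omega)-f^*(p,\omega)-s\langle w,X\rangle}{s^2}=\frac{s\langle w,k_s\rangle-B_\omega(k_s)}{s^2}.$$
Fenchel's inequality and (1) give
$$D_s(h)\ge\langle w,h\rangle-E\,\Delta_s .$$
By III.1, for small $s$ and every $\omega$,
$$\Delta_s(\omega)\le\langle w,k_s/s\rangle-c\,q_\omega(k_s/s)\le q_\omega^*(w)/c .$$
The last function is integrable.

For almost every $\omega$ we have $q^*_\omega(w)<+\infty$. Then $w=H(\omega)y$ for some $y$, and $q_\omega^*(w)=q_\omega(y)=\frac12\langle w,y\rangle$. Taylor's formula gives
$$B_\omega(sy)=s^2q_\omega(y)+O(s^3),\qquad\nabla B_\omega(sy)=sw+O(s^2).$$
Since $B_\omega$ is convex and $k_s\to0$,
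$$B_\omega(k_s)\ge B_\omega(sy)+\langle\nabla B_\omega(sy),k_s-sy\rangle=s\langle w,k_s\rangle-s^2q_\omega(y)+o(s^2).$$
Thus $\limsup\Delta_s(\omega)\le q^*_\omega(w)$. Fatou's lemma, with the integrable upper bound above, gives $\limsup E\Delta_s\le R_p(w)$. Taking the supremum over $w$, we get $\liminf D_s(h)\ge R_p^*(h)=Q(h)$.

c) When finite differentiable convex functions converge pointwise to a differentiable one, their gradients converge uniformly on compact sets ([15], Theorem 25.7). So $(\nabla F(x+sh)-p)/s\to Ah$, uniformly for $|h|=1$. Q.E.D.

**Remark :** The formula is the continuous form of the parallel sum, which describes the infimal convolution of two quadratic forms ([13]). A second derivative which exists everywhere without being continuous also occurs in Kiselman's study of shadows of convex bodies ([10]).

We now examine the continuity of this second derivative. For $n=1$ we shall use the following result ([7] ; [6], Theorem 1.3). *If $u(p,y)$ is globally subanalytic and integrable in $y$ for every $p$, then $\int u(p,y)\,dy$ is a finite sum of finite products of globally subanalytic functions and of logarithms of positive such functions.*

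**III.3. Theorem :** *For an analytic family of type $(1,d)$, the function $F$ is of class $C^2$. For $x\ne y$ in a bounded set with $|x-y|\le\frac12$,*
$$|F''(x)-F''(y)|\le\frac{M}{\log(1/|x-y|)}.$$

**Proof :** Cut $\Omega$ into finitely many subanalytic pieces, each relatively compact in an analytic chart. For $p$ in a compact interval, $X(p,\omega)$ and the density of $P$ are globally subanalytic on each piece. So the quoted result applies to $\xi$.

Fix $p_0$ and a sign. By Puiseux's theorem, for small $s>0$,
$$\xi(p_0\pm s)=\sum_{j=0}^ma_j(s)(\log s)^j,$$
where the $a_j$ are convergent Laurent series in some root of $s$. The function $\rho(s)=\xi'(p_0\pm s)$ has the same form. It is bounded below by a positive constant, because $F'$ is locally Lipschitz. Consequently
$$\rho(s)=s^{-\alpha}\big(\Pi(\log s)+e(s)\big),$$
where $\alpha\ge0$, $\Pi$ is a nonzero polynomial, $e(s)=O(s^\eta)$ and $e'(s)=O(s^{\eta-1})$ for some $\eta>0$.

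There are three cases for the derivative of $1/\rho$ :

- if $\alpha>0$, it is $O(s^{\alpha-1})$ ;
- if $\alpha=0$ and $\Pi$ is constant, it is $O(s^{\eta-1})$ ;
- if $\alpha=0$ and $\Pi$ has degree $k\ge1$, it is $O(s^{-1}|\log s|^{-k-1})$.

In every case it is at most $M/(s\log^2s)$ in absolute value. This bound decreases near $0$, and its integral over $]0,\delta]$ is $M/\log(1/\delta)$. So $F''\circ\xi=1/\xi'$ has the stated modulus on each side of $p_0$, and it has one-sided limits at $p_0$.

By III.2, $F'$ is differentiable at $\xi(p_0)$. The mean value theorem then shows that both limits equal $F''(\xi(p_0))$. Thus $F''\circ\xi$ has the stated modulus near every point, and hence on compact sets. It remains to compose with the locally Lipschitz function $F'$. Q.E.D.

**III.4. Example : the logarithm is attained for $d=2$.** On $S^2$, the variable $u=1-\omega_3$ is uniform on $[0,2]$. Take
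$$f(x,\omega)=\tfrac14x^4+\tfrac12ux^2 .$$
For $0<p<1$ we have $X^3+uX=p$ and $0<X\le p^{1/3}$. Hence $X^2+u=p/X\ge p^{2/3}$, and
$$\max(u,p^{2/3})\le3X^2+u\le3p^{2/3}+u .$$
It follows that
$$\xi'(p)=E\,(3X^2+u)^{-1}=\tfrac13\log(1/p)+O(1).$$
Since $\xi(0)=0$, we get $\log\xi(p)\sim\log p$. Therefore $F''(0)=0$ and
$$F''(x)\sim\frac3{\log(1/x)}\qquad\text{as }x\downarrow0 .$$

**III.5. Example : a discontinuous Hessian for $n=2$, $d=1$.** On $\mathbb R^2\times\mathbb T$, take
$$f(x,t)=\tfrac14x_1^4+v(t)x_1+\tfrac12\big(x_2-u(t)x_1\big)^2,$$
$$u(t)=\sin t\,(1+\cos t),\qquad v(t)=(1-\cos t)^2(1+\cos t)^4 .$$
This is an analytic family. The functions $u$ and $v$ vanish to the orders $1$ and $4$ at $t=0$, and to the orders $3$ and $8$ at $t=\pi$. They have no other zeros.

Put $\Phi_p(t)=p_1+u(t)p_2-v(t)$. Since $1,u,v$ are linearly independent, $\Phi_p$ has finitely many zeros. The first coordinate of $X(p,t)$ is $\Phi_p(t)^{1/3}$, so
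$$q_t(h)=\tfrac32|\Phi_p(t)|^{2/3}h_1^2+\tfrac12(h_2-u(t)h_1)^2,$$
$$R_p(w)=\tfrac16E\big[(w_1+uw_2)^2\,|\Phi_p|^{-2/3}\big]+\tfrac12w_2^2 .$$

a) *At $p=0$.* The function $u^2v^{-2/3}$ is $O(|t|^{-2/3})$ near $0$, and it is bounded near $\pi$. So $R_0(0,1)<+\infty$. By III.2, it follows that $\nabla^2F(\xi(0))\ne0$.

b) *Along a curve tending to $0$.* For small $\tau>0$, define $p=p(\tau)$ by
$$p_2=v'(\tau)/u'(\tau)=O(\tau^3),\qquad p_1=v(\tau)-u(\tau)p_2=O(\tau^4).$$
Then $\Phi_p$ has a multiple zero at $\tau$, so $|\Phi_p|^{-2/3}$ is not integrable near $\tau$. Hence $R_p(w)=+\infty$ unless $w$ is a multiple of $w_\tau=(-u(\tau),1)$.

On the arc $|t-\pi|\le\tau^{1/2}$, we have $u(t)=O(\tau^{3/2})$ and $v(t)=O(\tau^4)$, while $u(\tau)\sim2\tau$. On this arc, therefore, $|\Phi_p|\le M\tau^4$ and $|u(t)-u(\tau)|\ge\tau$. It follows that
$$R_p(w_\tau)\ge c\,\tau^{1/2}\,\tau^2\,\tau^{-8/3}=c\,\tau^{-1/6}.$$
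So $R_p(w)\ge c\,\tau^{-1/6}|w|^2$ for every $w$. By III.2,
$$\|\nabla^2F(\xi(p(\tau)))\|\le M\tau^{1/6}.$$

Since $\xi(p(\tau))\to\xi(0)$, the Hessian of $F$ is discontinuous at $\xi(0)$.

**III.6. Remark :** Theorem III.3, unlike III.2, does not extend to arbitrary probabilities. In Example II.3, let $P$ be carried by a dense sequence of atoms. Then $\xi(p)=\sum m_k(p-r_k)^{1/3}$, with $m_k>0$ and the $r_k$ dense in $[0,1]$. Its inverse $F'$ is Pompeiu's strictly increasing function whose derivative vanishes on a dense subset of an interval ([14]).

## IV - Smooth families without a second derivative

Analyticity was used in III.2 to exclude very flat behaviour along lines. We now show that, without it, the theorem fails for every type other than $(1,1)$.

Let $\gamma(y)=ye^{-1/y}$ for $y>0$, and $\gamma(y)=0$ for $y\le0$. This function is $C^\infty$ and convex, and it is a bijection of $[0,+\infty[$. Let $\psi$ be its inverse on that half-line, extended as an odd function. Then $\psi$ is continuous, and it is smooth and concave on $]0,+\infty[$.

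Let $\Psi$ be the even function with $\Psi(0)=0$ and $\Psi'(x)=\gamma(x-1)$ for $x\ge0$. It is $C^\infty$, convex and superlinear, and
$$(\Psi^*)'(q)=\operatorname{sgn}q+\psi(q)\qquad(q\ne0).\tag{5}$$

**IV.1. Example : $n=1$, $d=2$.** On $\mathbb R\times S^2$, take $f(x,\omega)=\Psi(x)+\omega_3x$. The variable $\omega_3$ is uniform on $[-1,1]$, so (1) gives
$$(F^*)'(p)=\tfrac12\big[\Psi^*(p+1)-\Psi^*(p-1)\big].$$
By (5), the left and right derivatives of this function at $p=1$ are $1+\frac12\psi(2)$ and $\frac12\psi(2)$. They are positive and distinct. Hence the inverse function $F'$ is not differentiable at $(F^*)'(1)$.

**IV.2. Example : $n=2$, $d=1$.** On $\mathbb R^2\times\mathbb T$, take
$$f(x,t)=\Psi(x_1)+x_1\sin^3t+\tfrac12(x_2-x_1\sin t)^2 .$$
By (1),
$$F^*(p)=E\,\Psi^*(p_1+p_2\sin t-\sin^3t)+\tfrac12p_2^2 .$$
Changing $t$ into $-t$ shows that $F^*$ is even in $p_1$. Its minimum in $p_1$ is thus attained at $0$, and $F(0,.)$ is the conjugate of $G(r)=F^*(0,r)$.

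The variable $u=\sin^2t$ has density $1/(\pi\sqrt{u(1-u)})$. Put $m(u)=1/(\pi\sqrt{1-u})$. By (5),
$$G'(r)=r+\int_0^1\operatorname{sgn}(r-u)\,m(u)\,du+\int_0^1\psi\big(\sqrt u\,(r-u)\big)\,m(u)\,du .$$
At $r=0$, the first integral has left derivative $0$ and right derivative $2/\pi$.

We claim that the second integral is differentiable at $0$. The range $u\le2|r|$ contributes at most $M|r|\,\psi(5|r|^{3/2})=o(r)$ to its increment. On the range $u>2|r|$, the concavity of $\psi$ bounds the difference quotient of the integrand by
$$\sqrt u\ \psi'(u^{3/2}/2)\,m(u).$$
This function is integrable on $]0,1[$, because $\sqrt u\,\psi'(u^{3/2}/2)$ is the derivative of $\frac43\psi(u^{3/2}/2)$. By dominated convergence, the second integral has a finite derivative $L\ge0$ at $0$.

The one-sided derivatives of $G'$ at $0$ are thus $1+L$ and $1+L+2/\pi$. The function $x_2\mapsto\partial F/\partial x_2\,(0,x_2)$ is the inverse of $G'$, so it is not differentiable at $G'(0)$. Hence $F$ is not twice differentiable at $(0,G'(0))$.

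Together with Remark I.3.2, these examples complete the proof of Theorem I.4.

## V - Application : the boundary of the expectation $E(C)$

For a random convex body $C$, the expectation $E(C)$ is the compact convex set whose support function is $\chi^*_{E(C)}=E(\chi^*_{C})$ ([9], I.3). By Proposition III.3.2 of [9], its normal cone at a point is a continuous intersection of normal cones of the bodies $C(\omega)$. So $E(C)$ has a unique normal at each boundary point when these bodies do. For a loop of plane bodies, we obtain the exact counterpart of Kiselman's theorem.

**V.1. Theorem :** *Let $C(t)=\{z\in\mathbb R^2\ /\ \theta(z,t)\le0\}$, for $t\in\mathbb T$, be uniformly bounded convex bodies. Assume that $\theta$ is $C^\infty$ and that $\nabla_z\theta\ne0$ where $\theta=0$.*

*a) The boundary of $E(C)$ is of class $C^2$, and the fifth power of its curvature is a Lipschitz function of arc length. In particular the boundary is of class $C^{2,1/5}$.*

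*b) The exponent $1/5$ cannot be increased, even when $\theta$ is analytic.*

**Proof :**

a) Fix a boundary point of $E(C)$, and rotate the plane so that the outer normal there is $(0,-1)$. Let $f(.,t)$ and $F$ be the convex functions whose graphs are the lower boundaries of $C(t)$ and $E(C)$. They are taken equal to $+\infty$ outside the projections of these sets. The chosen point lies above the interior of the domain of $F$.

Let $U$ be the set of the $(x,t)$ with $x$ interior to the domain of $f(.,t)$. By the implicit function theorem, $U$ is open and $g=f_x$ is $C^\infty$ on $U$. Each $g(.,t)$ is nondecreasing and onto. The function $g$ is proper, since $|g|\le M$ describes the points of the compact surface $\{\theta=0\}$ whose unit normal lies in a closed arc of the open lower half-circle. So (G) holds. Moreover
$$F^*(p)=\chi^*_{E(C)}(p,-1)=E\,f^*(p,.),$$
so that $(F^*)''=\mu$. Theorem II.2 applies, and the curvature is $F''(1+F'^2)^{-3/2}$. Compactness of the boundary completes the proof.

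b) Let $C(t)$ be the body $K=\{z_1^4+z_2^4\le1\}$ rotated by the angle $\frac12\sin^2t$. As a function of the normal angle $\vartheta$, the radius of curvature of $K$ is $\asymp|\vartheta|^{-2/3}$ for $0<|\vartheta|\le1$. The radius of curvature depends linearly on the support function. At $\vartheta=-s$, with $s\downarrow0$, that of $E(C)$ is therefore
$$\asymp E\,(s+\tfrac12\sin^2t)^{-2/3}\asymp s^{-1/6}.$$
The arc of $\partial E(C)$ between the normal angles $-s$ and $0$ has length $\lambda\asymp s^{5/6}$. At distance $\lambda$ from its end, the curvature is thus $\asymp\lambda^{1/5}$. Q.E.D.
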